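# Multiuser Diversity for Arbitrarily Large Multicast Groups by using Aligned Rateless Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opportunistic scheduling loses its gain on large multicast groups, because the average channel of a group hardly varies from slot to slot. We show that coding across groups recovers much of this gain. We assume that different flows fade independently, that the current channel state information (CSI) reports are known to the base station and the receivers, and that delay is unconstrained. For layered erasure fading with perfect CSI, we determine the limiting capacity region of any number of unicast users and multicast groups, as the number of i.i.d. users per group grows. A linear rateless code achieves this region for every group size. The region contains one half of the capacity region obtained with one user per group. For i.i.d. Rayleigh fading with $G$ groups, fixed power $P_{av}$, and fixed CSI accuracy $\rho>0$, the sum capacity is $\log_2(\rho P_{av}\ln G)+o(1)$ as $G\to\infty$, uniformly in the group sizes. One bit of CSI per user per slot suffices for this rate. On ON/OFF channels, the gain disappears if each group describes its current state with a number of bits sublinear in its size.

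## I. Introduction

A wireless downlink offers two well-known gains. Multiuser diversity gain comes from serving a user when its channel is strong, and multicast gain comes from serving many users with one transmission. Sun, Koksal, Kim, and Shroff [1] used rateless codes to obtain both in one network, but on different flows. Their unicast flows are scheduled from CSI, while their multicast sessions run without it.

There is a good reason for this division. In a large group, nearly the same fraction of users is strong in every slot, so a scheduler has no opportunity to wait for. This leads to the question "can one flow have both gains, however large its group is?"

We show that it can. The base station serves all groups in every slot, and selects the data of each group according to the CSI of *the other groups*. Each user then meets only a small part of the unwanted data, which it can decode and remove. Our contributions are as follows.

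- For layered fading with perfect CSI, we give an explicit polytope $\Lambda^*$ that is achievable for all group sizes. If a group has $J$ i.i.d. users, no code exceeds $\Lambda^*$ by more than $O(1/\sqrt J)$ in that group's rate (Theorem 1). For example, $G$ large groups with ON probability $p$ have limiting sum capacity $Gp/(1+(G-1)p)$, whereas scheduling attains only $p$.
- We extend the code to Gaussian channels with imperfect CSI (Theorem 2). For i.i.d. Rayleigh fading at fixed power and CSI accuracy, the loss of sum capacity from replacing single users by groups of any size vanishes as $G\to\infty$ (Theorem 3).
- For ON/OFF channels with a fixed number of groups of i.i.d. users, reports of the current state need $\Omega(J)$ bits per slot to give a nonvanishing gain (Theorem 4). Below that level, the architecture of [1] is asymptotically optimal.

These are capacity results. Our construction needs frames whose length is exponential in the number of multicast users, and its receivers must learn the CSI reports. We make no claim about short frames.

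## II. Related Work

For unicast flows with perfect CSI, the ergodic capacity region of the Gaussian downlink is known [2], and one-bit threshold feedback retains the multiuser diversity scaling [3]. For multicast flows, opportunistic scheduling with fountain codes was studied in [4]. Scaling laws for several groups were derived in [5], [6]. These works do not determine the ergodic capacity region. Khisti and Liu [7] solved the case of one group and one single user on parallel channels under mutual secrecy constraints, and noted that the problem without secrecy was open.

Our code draws on three earlier ideas. Coding across slots with matched channel states comes from ergodic interference alignment [8], which Niesen [9] applied to multicast among separate transmitters. Random linear multicast codes are from [10]. Indexing data by the patterns of other users is familiar from coded caching.

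In particular, Yu, Maddah-Ali, and Avestimehr [11] showed that the delivery load in decentralized caching depends on the demands only through the number of distinct requests. This already implies a gain for large groups on ON/OFF channels. With $q=1-p$, sending each packet once and then multicasting their delivery message gives sum rate $G/(G+q(1-q^G)/p^2)$. The limiting capacity found here, $G/(G+q/p)$, is strictly larger for $G\ge2$ and $0<p<1$.

The closest formula that we know concerns the generic finite-state compound broadcast channel with $M$ antennas and $G$ users. With sufficiently many states, it has $MG/(M+G-1)$ degrees of freedom [12]–[14]. Dividing by $M$ and setting $M=1/p$ gives our symmetric one-layer formula. Those results rely on generic multi-antenna channel vectors at high SNR, and do not cover the channels studied here. Our converse shares their idea of averaging interference over receivers, which we implement by the proof of Shearer's lemma [15]. The layered erasure model is taken from Tse and Yates [16].

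## III. System Model

A base station serves $U$ unicast users, indexed by $u\in\mathcal U$, and $G$ multicast groups, indexed by $g$. Group $g$ has $J(g)$ users. The index $s$ ranges over all flows.

Let $\mathbf h_s(t)$ be the vector of channel states of flow $s$ in slot $t$, and let $\hat{\mathbf h}_s(t)$ be its CSI report. The pairs $(\mathbf h_s(t),\hat{\mathbf h}_s(t))$ are i.i.d. over time and independent across flows. The base station sees the reports of a slot before transmitting, and uses no other feedback within a frame. Each user knows its own channel and all reports.

In a frame of $n$ slots, flow $s$ carries an independent uniform message $W_s$ of $\lfloor nK\lambda_s\rfloor$ bits, where $K$ is the packet length. The *capacity region* $\mathcal C$ is the closure of the set of vectors $\boldsymbol\lambda$ for which all users can decode with probability tending to one. The network is fixed as $n\to\infty$. We write $C_{\rm sum}=\max_{\boldsymbol\lambda\in\mathcal C}\sum_s\lambda_s$ and $\lambda_{-s}=\sum_{s'\ne s}\lambda_{s'}$.

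### A. Layered Fading

In each slot, the base station sends $D$ packets $X_1(t),\dots,X_D(t)$ of $K$ bits. A user in state $h\in\{0,\dots,D\}$ receives the first $h$ of them. The case $D=1$ is the ON/OFF channel. Reports are perfect unless stated otherwise. They can be forwarded in a header of $X_1(t)$, at a relative cost that vanishes as $K$ grows.

The users of a group have the same marginal law but may be correlated. Let $p_{si}$ be the probability that a user of flow $s$ receives layer $i$, so that $p_{s1}\ge\dots\ge p_{sD}$. Let $f_{gi}(t)$ be the fraction of group $g$ that receives layer $i$ in slot $t$, and define

$$\delta_g=\sum_{i=1}^D\mathbb E\,(p_{gi}-f_{gi})^+ .$$

If the users of the group are independent, each term equals $\frac12\mathbb E|f_{gi}-p_{gi}|\le\frac12\sqrt{p_{gi}(1-p_{gi})/J(g)}$. Hence $\delta_g\le D/(4\sqrt{J(g)})$.

### B. Gaussian Fading

A user in state $h\in\mathbb C$ receives $y=hx+z$, where $x\in\mathbb C^K$ and the noise is white with unit variance. The average transmit power is at most $P_{av}$. We write $I(h,P)=\log_2(1+P|h|^2)$ and assume that its mean is finite.

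In the *Rayleigh model*, as in the simulations of [1], all users are independent and

$$h=\sqrt\rho\,\hat h+\sqrt{1-\rho}\,w,$$

where $\hat h$ and $w$ are independent $\mathcal{CN}(0,1)$ variables.

### C. Scheduling Benchmark

A *scheduling scheme* encodes the flows separately and gives each packet to one flow. This includes unicast retransmissions to members of a group. The rate of a group is then at most the average number of its packets that a member receives per slot. For layered fading with $U=0$ and $G$ identical groups of $J$ independent users, Hoeffding's lemma gives

$$\sum_g\lambda_g\le\sum_i\mathbb E\max_g f_{gi}\le\sum_i p_i+D\sqrt{\frac{\ln G}{2J}}. \tag{1}$$

As $J\to\infty$, this tends to the rate of rateless multicast without any CSI.

## IV. Aligned Rateless Codes

### A. An Example

Take $D=1$ and two groups of two users. In each slot, only user $a$ of the first group and user $b$ of the second group are ON, where $(a,b)$ is uniform on $\{1,2\}^2$. Every packet reaches half of each group, so scheduling has sum rate at most $1/2$.

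Label four packets of the first flow $A_b,A'_b$ for $b=1,2$, and four packets of the second flow $B_a,B'_a$ for $a=1,2$. On three visits to the state $(a,b)$, send

$$A_b,\quad A'_b\oplus B'_a,\quad B_a\qquad\text{if }a=b,$$

$$A'_b,\quad A_b\oplus B_a,\quad B'_a\qquad\text{if }a\ne b.$$

User $a$ of the first group meets only the unwanted packets $B_a$ and $B'_a$. It receives both uncoded, cancels them, and recovers all four of its own packets. The second group is symmetric. Eight packets are delivered in twelve slots, so the sum rate is $2/3$.

### B. Rate Allocation

Let $r_{si}\ge0$ be the rate at which data of flow $s$ enters layer $i$. Write

$$r_{-g,i}=\sum_{s\neq g}r_{si},\qquad F_i(A)=1-\prod_{u\in A}(1-p_{ui}).$$

An allocation is *feasible* if

$$\sum_s r_{si}\le1\qquad\text{for all } i, \tag{2}$$

$$\sum_{u\in A}r_{ui}\le F_i(A)\qquad\text{for all } i\text{ and }A\subseteq\mathcal U, \tag{3}$$

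$$\sum_{i\ge k}r_{gi}\le\sum_{i\ge k}p_{gi}\,(1-r_{-g,i})\qquad\text{for all } g,k. \tag{4}$$

Let $\Lambda^*$ be the set of vectors with $\lambda_s=\sum_i r_{si}$ for some feasible allocation.

### C. Transmission Algorithm

A *cell* $a=(a_g)_g$ is a possible value of the reports of all groups, and $\mu(a)>0$ is its probability. A *$g$-line* is a set of cells obtained by fixing the reports of all groups other than $g$. Each cell lies on one line of each group. For a line $\ell$, let $g(\ell)$ be its group and let $\mu(\ell)=\sum_{a\in\ell}\mu(a)$.

Fix a feasible allocation and $\epsilon\in(0,1)$. All random choices below come from a seed shared with the users.

**Aligned Rateless Code (ARC)**

- **Unicast scheduling:** Using only the unicast states, give the packet of layer $i$ to user $u$ with overall probability $r_{ui}$, and only when $u$ can receive it. Such a randomized rule exists by the max-flow min-cut theorem, whose cut condition here is (3). These packets are sent uncoded. The packet of layer $i$ remains *free* with probability $c_i=1-\sum_u r_{ui}$, independently of the cell.
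- **Message splitting:** Split the data of group $g$ into *pieces* $W_{\ell,k}$, one for each $g$-line $\ell$ and layer $k$. The piece $W_{\ell,k}$ has $\lfloor(1-\epsilon)nK\,r_{gk}\,\mu(\ell)\rfloor$ bits.
- **Multicast encoding:** If the current cell is $a$ and the packet of layer $i$ is free, send
$$X_i(t)=\sum_{\ell\ni a}\ \sum_{k\le i}M_{t,i,\ell,k}\,W_{\ell,k}\quad\text{over }\mathbb F_2,$$
where the $M_{t,i,\ell,k}$ are independent uniform binary matrices with $K$ rows.

The encoder can produce packets indefinitely. A user knows from its equations when its message is determined, so one ACK per user can close the frame.

## V. Capacity Region under Layered Fading

**Theorem 1.** *For layered fading with perfect reports,*

$$\Lambda^*\subseteq\mathcal C\subseteq\Lambda^*+\{\mathbf d:\ d_u=0,\ 0\le d_g\le\delta_g\}.$$

*The inner bound is achieved by ARC as $\epsilon\to0$, for all group sizes. If the users within each group are independent, then $\mathcal C$ converges to $\Lambda^*$ as $\min_g J(g)\to\infty$.*

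In the example of Section IV-A we have $\delta_g=0$, so $2/3$ is the exact sum capacity.

For $D=1$, condition (4) reads $\lambda_g\le p_g(1-\lambda_{-g})$. Under scheduling without multicast CSI, a packet for another group $g'$ takes $1/p_{g'}$ slots away from group $g$. Under ARC, it takes only one.

The proof is in Appendix A, and we outline it here. The channel of a user is constant along every line of another group. The user therefore hears all of such a line or none of it, in each layer, and can decode what it hears. For the converse, almost every packet of layer $i$ reaches about a fraction $p_{gi}$ of group $g$, so an average member cannot avoid that fraction of the interference entropy. The resulting inequalities are weaker than (2)–(4), because a layer may carry mixtures that reveal nothing about any single message. A rearrangement argument (Lemma 4) shows that this freedom adds no rate vectors.

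Let $\mathcal C_1$ be the capacity region when each group is replaced by one of its members.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *$\frac12\mathcal C_1\subseteq\Lambda^*\subseteq\mathcal C\subseteq\mathcal C_1$. No constant $\kappa>\frac12$ satisfies $\kappa\,\mathcal C_1\subseteq\mathcal C$ for all networks.*
2. *If $U=0$ and $p_{gi}=p_i$ for all $g$, then*
$$0\le C_{\rm sum}-\sum_{i=1}^D\frac{Gp_i}{1+(G-1)p_i}\le\sum_g\delta_g, \tag{5}$$
*and $C_{\rm sum}$ is at least $3/4$ of the sum capacity of $\mathcal C_1$.*

*Proof.* See Appendix B. ∎

## VI. Imperfect and Limited Feedback

### A. Gaussian Fading

In this subsection a unicast user is treated as a group of size one, so $U=0$.

**Theorem 2.** *Consider Gaussian fading with reports that take finitely many values. Let $\bar I_{gj}=\mathbb E\{I(h_{gj},P_{av})\mid\hat{\mathbf h}_g\}$ for user $j$ of group $g$. Then $\boldsymbol\lambda\in\mathcal C$ whenever*

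$$0<\lambda_g<\mathbb E\,(\bar I_{gj}-\lambda_{-g})^+\qquad\text{for all }g,j. \tag{6}$$

*Proof.* See Appendix C. ∎

In (6), a user pays for the other flows only in the states that it chooses to use. We do not claim that (6) is optimal in general. With many Rayleigh groups, it is asymptotically optimal in sum rate.

**Theorem 3.** *In the Rayleigh model with fixed $P_{av}>0$ and $\rho\in(0,1]$,*

$$C_{\rm sum}=\log_2(\rho P_{av}\ln G)+o(1)\qquad\text{as }G\to\infty,$$

*uniformly over all group sizes. This rate is achievable without power control, using one bit of CSI per user per slot.*

*Proof.* See Appendix D. ∎

### B. Necessary Feedback

The schemes above use feedback proportional to the group size. For ON/OFF channels, this order is necessary.

**Theorem 4.** *Let $D=1$, let all users be independent, and let $p_g>0$. Suppose that unicast reports are perfect, and that the report of group $g$ is any $B_g$-bit function of $\mathbf h_g(t)$. Then every $\boldsymbol\lambda\in\mathcal C$ satisfies*

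$$\sum_u\lambda_u+\sum_g\frac{\lambda_g-\beta_g}{p_g}\le1,\qquad\text{where }\ \beta_g=\sqrt{\frac{B_g\ln2}{8J(g)}}. \tag{7}$$

*Proof.* See Appendix E. ∎

With $\beta_g=0$, conditions (3) and (7) describe what opportunistic unicast scheduling and rateless multicast without CSI achieve with long messages. Hence, for fixed $G$ and $p_g$, that architecture is asymptotically optimal whenever $B_g=o(J(g))$ for all $g$.

## VII. Numerical Evaluation

The table evaluates (1) and (5) for independent ON/OFF users with $p=0.1$. Entries are sum rates in packets per slot.

| | $G=2$ | $G=10$ | $G=50$ |
|---|---|---|---|
| Scheduling, $J\to\infty$ | 0.100 | 0.100 | 0.100 |
| Scheduling, $J=100$ (upper bound) | 0.159 | 0.208 | 0.240 |
| ARC, every $J$ | 0.182 | 0.526 | 0.847 |
| Capacity with one user per group | 0.190 | 0.651 | 0.995 |

Coding across layers is also necessary. Take two large groups with $(p_{11},p_{12})=(\frac12,\frac14)$ and $(p_{21},p_{22})=(\frac12,\frac12)$. Theorem 1, applied to each layer alone, limits separate coding to $2\lambda_1+\lambda_2\le1+\frac57=\frac{12}7$. The allocation $r_{11}=\frac58$, $r_{22}=\frac12$, $r_{12}=r_{21}=0$ is feasible and gives $\frac74$.

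## VIII. Conclusion

Large multicast groups remove the gain of opportunistic scheduling, but multiuser diversity remains available through coding. We have found the limiting capacity region for layered fading with perfect CSI, and the many-group sum capacity for Rayleigh fading with imperfect CSI. We do not know whether frames of length polynomial in the group sizes can retain a constant part of the gain.

## References

[1] Y. Sun, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Scheduling of multicast and unicast services under limited feedback by using rateless codes," arXiv:1404.6683, 2014.

[2] L. Li and A. J. Goldsmith, "Capacity and optimal resource allocation for fading broadcast channels, Part I: Ergodic capacity," *IEEE Trans. Inf. Theory*, 2001.

[3] S. Sanayei and A. Nosratinia, "Opportunistic downlink transmission with limited feedback," *IEEE Trans. Inf. Theory*, 2007.

[4] T.-P. Low, M.-O. Pun, Y.-W. P. Hong, and C.-C. J. Kuo, "Optimized opportunistic multicast scheduling (OMS) over wireless cellular networks," *IEEE Trans. Wireless Commun.*, 2010.

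[5] P. K. Gopala and H. El Gamal, "On the throughput-delay tradeoff in cellular multicast," arXiv:cs/0506020, 2005.

[6] T. Y. Al-Naffouri, A. F. Dana, and B. Hassibi, "Scaling laws of multiple antenna group-broadcast channels," *IEEE Trans. Wireless Commun.*, 2008.

[7] A. Khisti and T. Liu, "Private broadcasting over independent parallel channels," arXiv:1212.6930.

[8] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, 2012.

[9] U. Niesen, "Interference alignment in dense wireless networks," arXiv:0912.0868, 2009.

[10] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[11] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," arXiv:1609.07817, 2016.

[12] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," *Inf. Theory and Applications Workshop*, 2007.

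[13] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," *IEEE Trans. Inf. Theory*, 2011.

[14] M. A. Maddah-Ali, "On the degrees of freedom of the compound MISO broadcast channels with finite states," *IEEE ISIT*, 2010.

[15] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 1986.

[16] D. Tse and R. Yates, "Fading broadcast channels with state information at the receivers," arXiv:0904.3165, 2009.

## Appendix A: Proof of Theorem 1

### A. Achievability

The unicast users attain their rates by the law of large numbers.

Fix a user of group $g$, and let $d(a)$ be its state in cell $a$. This state depends only on $a_g$, so it has a constant value $d(\ell)$ on each line $\ell$ of another group. Call a piece $(\ell,k)$ *relevant* if $g(\ell)=g$, or if $g(\ell)\ne g$ and $k\le d(\ell)$. Every free packet that the user receives involves only relevant pieces.

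For a set $T$ of relevant pieces, define

$$w(T)=\sum_{(\ell,k)\in T}r_{g(\ell),k}\,\mu(\ell),$$

$$\Gamma(T)=\{(a,i):\ a\in\ell\text{ and }k\le i\le d(a)\text{ for some }(\ell,k)\in T\}.$$

**Lemma 1.** $w(T)\le\sum_{(a,i)\in\Gamma(T)}\mu(a)\,c_i$.

*Proof.* If $(\ell,k)\in T$ belongs to another group, then $(a,k)\in\Gamma(T)$ for every $a\in\ell$. Each cell lies on one line of each group. Hence these pieces contribute at most

$$\sum_{(a,i)\in\Gamma(T)}\mu(a)\sum_{g'\ne g}r_{g'i}. \tag{8}$$

Next, take a $g$-line $\ell$ that occurs in $T$, and let $k$ be its smallest layer in $T$. By (4) and independence across groups, its pieces contribute at most

$$\mu(\ell)\sum_{i\ge k}p_{gi}(1-r_{-g,i})=\sum_{a\in\ell}\ \sum_{k\le i\le d(a)}\mu(a)(1-r_{-g,i}).$$

All pairs on the right lie in $\Gamma(T)$. The $g$-lines are disjoint, and $1-r_{-g,i}\ge0$ by (2). Thus the pieces of group $g$ contribute at most $\sum_{\Gamma(T)}\mu(a)(1-r_{-g,i})$. Adding (8) proves the lemma. ∎

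Decoding can fail only if some nonzero assignment of the relevant pieces is mapped to zero in all received free packets. Let $T$ be the set of its nonzero pieces, so that $w(T)>0$. There are at most $2^{(1-\epsilon)nKw(T)}$ such assignments for a given $T$.

Let $N(T)$ count the free packets whose cell and layer lie in $\Gamma(T)$. Given the states and the schedule, each assignment is mapped to zero with probability $2^{-KN(T)}$. By Lemma 1 and the law of large numbers, $N(T)\ge(1-\epsilon/2)nw(T)$ with probability tending to one. On this event, the union bound for $T$ is $2^{-\epsilon nKw(T)/2}$.

The numbers of users and of sets $T$ do not depend on $n$, so the error probability vanishes. Fixing a good seed and letting $\epsilon\to0$ gives $\Lambda^*\subseteq\mathcal C$.

### B. Entropy Inequalities

Take a sequence of codes with rates $\boldsymbol\lambda$ and vanishing error probability. Write $\lambda(A)=\sum_{u\in A}\lambda_u$.

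**Lemma 2.** *There exist $e_i\in[0,1]$, $r_{gi}\ge0$, and $v_0=0,v_1,\dots,v_D$ such that $\sum_i r_{gi}=\lambda_g$ and, for all $g$, $k$, and $A\subseteq\mathcal U$,*

$$v_k+\sum_{i\le k}\sum_g r_{gi}\le\sum_{i\le k}e_i, \tag{9}$$

$$\lambda(A)\le v_k+\sum_{i>k}F_i(A), \tag{10}$$

$$\sum_{i\ge k}\big[(1-p_{gi})\,r_{gi}-p_{gi}(1-e_i)\big]\le\delta_g. \tag{11}$$

*Here (10) includes $k=0$.*

*Proof.* Let $X_i$ denote layer $i$ over the whole frame. Let $\bar H$ and $\bar I$ denote entropy and mutual information conditioned on all states of the frame and divided by $nK$. Set

$$e_i=\bar H(X_i\mid X_{<i}),\qquad r_{gi}=\bar I(W_g;X_i\mid X_{<i}),\qquad v_k=\bar I(W_{\mathcal U};X_{\le k}).$$

Fano's inequality gives $\sum_i r_{gi}=\lambda_g+o(1)$. Since the messages are independent,

$$\bar I(W_{\mathcal U};X_{\le k})+\sum_g\bar I(W_g;X_{\le k})\le\bar H(X_{\le k}),$$

which is (9).

The messages of the users in $A$ can be decoded from $X_{\le k}$ together with the deeper packets that those users receive. On average there are $n\sum_{i>k}F_i(A)$ such packets. This gives (10) up to $o(1)$.

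For (11), let $Y_j$ be the output of user $j$ of group $g$. By Fano's inequality,

$$\sum_{i\ge k}r_{gi}\le\bar H(W_g\mid X_{<k})\le\bar H(Y_j\mid X_{<k})-\bar H(Y_j\mid X_{<k},W_g)+o(1). \tag{12}$$

The first term on the right is at most $\sum_{i\ge k}p_{gi}$.

To bound the second, fix the state sequence, and order the packets first by layer and then by time. Let $K\eta_{it}$ be the entropy of $X_i(t)$ given $W_g$ and all earlier packets, so that $0\le\eta_{it}\le1$. By the chain rule, and because conditioning reduces entropy, the entropy of $Y_j$ given $(X_{<k},W_g)$ is at least the sum of $K\eta_{it}$ over the packets with $i\ge k$ that user $j$ receives.

Averaging over $j$ gives $\eta_{it}$ the weight $f_{gi}(t)$. Also, $f\eta\ge p\eta-(p-f)^+$ for $\eta\in[0,1]$. Taking the expectation over the states, and using $\frac1n\mathbb E\sum_t\eta_{it}=e_i-r_{gi}$, we obtain

$$\frac1{J(g)}\sum_j\bar H(Y_j\mid X_{<k},W_g)\ge\sum_{i\ge k}p_{gi}(e_i-r_{gi})-\delta_g.$$

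Substituting into the average of (12) gives (11) up to $o(1)$. All variables are bounded, so a convergent subsequence proves the lemma. ∎

### C. Unicast Allocation

**Lemma 3.** *There exist $r_{ui}\ge0$ that satisfy (3), $\sum_i r_{ui}=\lambda_u$, and $\sum_{i\le k}\sum_u r_{ui}\le v_k$ for all $k$.*

*Proof.* Build a flow network. The source has an arc of capacity $\lambda_u$ to each user $u$. For each layer $i$ and unicast state vector $\sigma$, a node $(i,\sigma)$ has an arc of capacity $\Pr(\sigma)$ to the sink. User $u$ has an arc of infinite capacity to $(i,\sigma)$ whenever $\sigma_u\ge i$.

Open the sink arcs one layer at a time, in the order $D,D-1,\dots,1$. After each step, augment to a maximum flow along shortest paths. This never reduces the flow on a sink arc. When the layers $i>k$ are open, the max-flow min-cut theorem and (10) show that the flow value is

$$\min_{A}\Big[\lambda(\mathcal U\setminus A)+\sum_{i>k}F_i(A)\Big]\ge\lambda(\mathcal U)-v_k.$$

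Since $v_0=0$, the final flow saturates the source. It sends at least $\lambda(\mathcal U)-v_k$ through the layers $i>k$. Let $r_{ui}$ be its flow from $u$ into layer $i$. The sink capacities imply (3). ∎

### D. Rearrangement

Fix these $r_{ui}$ and put $x_i=\sum_s r_{si}$. By (9) and Lemma 3,

$$\sum_{i\le k}x_i\le\sum_{i\le k}e_i\qquad\text{for all }k. \tag{13}$$

**Lemma 4.** *The numbers $r_{gi}\ge0$ and $e_i\in[0,1]$ can be chosen so that $\sum_i r_{gi}=\lambda_g$, (11) holds, and $e_i=x_i$ for all $i$.*

*Proof.* The choices that satisfy $\sum_i r_{gi}=\lambda_g$, (11), and (13) form a nonempty compact set. Take one that minimizes

$$\Phi=\sum_i\Big[i\sum_g r_{gi}+(D+1-i)\,e_i\Big].$$

Suppose that $k$ is the first layer with $e_k\ne x_k$. Then $e_k>x_k$ by (13). Let $m>k$ be the first layer with $\sum_g r_{gm}>0$ or $x_m>e_m$, and put $m=D+1$ if there is none. Inequality (13) is strict at the indices $k,\dots,m-1$. Each change below tightens (13) only at those indices, so it preserves (13) for small $\tau>0$.

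*Case 1: $m=D+1$.* Decrease $e_k$ by $\tau$. No left side of (11) increases.

*Case 2: $r_{gm}>0$ for some $g$.* Move $\tau$ from $r_{gm}$ to $r_{gk}$. For this group, the left side of (11) changes by $\tau(p_{gm}-p_{gk})\le0$ at indices up to $k$. It changes by $-\tau(1-p_{gm})\le0$ at indices in $(k,m]$. All other instances of (11) are unchanged.

*Case 3: $m\le D$ and $r_{gm}=0$ for all $g$.* Here $e_m<x_m\le F_m(\mathcal U)\le1$. Move $\tau$ from $e_k$ to $e_m$. At indices up to $k$, the left side of (11) changes by $\tau(p_{gm}-p_{gk})\le0$, and above $m$ it is unchanged. The layers in $(k,m]$ carry no multicast rate, so their terms in (11) are nonpositive. Hence (11) at indices in $(k,m]$ follows from (11) at $m+1$, read as $0\le\delta_g$ when $m=D$.

In each case $\Phi$ decreases, which is a contradiction. ∎

With $e_i=x_i$, condition (2) holds, and (11) becomes

$$\sum_{i\ge k}r_{gi}\le\sum_{i\ge k}p_{gi}(1-r_{-g,i})+\delta_g.$$

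Remove a total rate $\min\{\delta_g,\lambda_g\}$ from each group, starting at layer $D$ and moving toward layer $1$. Each sum $S=\sum_{i\ge k}r_{gi}$ becomes $(S-\delta_g)^+$. The right sides of (4) are nonnegative and do not decrease, so the new allocation is feasible. The claimed outer bound is a closed set, and Theorem 1 follows. ∎

## Appendix B: Proof of Corollary 1

*Part 1.* Deleting users cannot shrink the capacity region, so $\mathcal C\subseteq\mathcal C_1$. By Theorem 1 with no groups, $\mathcal C_1$ is described by (3) applied to all flows. Such an allocation has $r_{gi}\le p_{gi}$ and $r_{-g,i}\le1$. Therefore $r_{gi}/2\le p_{gi}(1-r_{-g,i}/2)$, and $r/2$ is feasible.

For tightness, take $D=1$, one unicast user that is always ON, and one large group of independent users with ON probability $p$. Then $(1-p,p)\in\mathcal C_1$. By (4), $\kappa(1-p,p)\in\Lambda^*$ requires $\kappa\le1/(2-p)$. Let $J\to\infty$ and then $p\to0$.

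*Part 2.* Put $x_i=\sum_g r_{gi}$ and $b_i=1/(1+(G-1)p_i)$. Summing (4) over $g$ gives

$$\sum_{i\ge k}(x_i/b_i-Gp_i)\le0\qquad\text{for all }k.$$

The $b_i$ are positive and nondecreasing. Multiply the $k$th inequality by $b_k-b_{k-1}$, with $b_0=0$, and add. This gives $\sum_i x_i\le\sum_i Gp_ib_i$. The feasible allocation $r_{gi}=p_ib_i$ attains equality, and (5) follows from Theorem 1.

The sum capacity of $\mathcal C_1$ is $\sum_i[1-(1-p_i)^G]$. We compare the two sums term by term. The terms agree for $p\in\{0,1\}$. For $0<p<1$, put $y=Gp/(1-p)$. Since $(1-p)^G\ge e^{-y}$, their ratio is at least

$$\frac{y}{(1+y)(1-e^{-y})}.$$

This function tends to $1$ as $y\to0$ and as $y\to\infty$. At a critical point we have $e^y=1+y+y^2$, and its value there is $1-y/(1+y)^2\ge3/4$. ∎

## Appendix C: Proof of Theorem 2

Choose $P<P_{av}$ and $\epsilon>0$ such that, with $\bar I_{gj}$ now computed at power $P$,

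$$\lambda_g\le\mathbb E\,(\bar I_{gj}-\epsilon-\lambda_{-g})^+\qquad\text{for all }g,j. \tag{14}$$

Give each line $\ell$ one piece $W_\ell$ of $\lfloor nK\lambda_{g(\ell)}\mu(\ell)\rfloor$ bits. For each slot, each cell $a$, and each value of $(W_\ell)_{\ell\ni a}$, draw an independent packet of $K$ i.i.d. $\mathcal{CN}(0,P)$ symbols. The base station sends the packet indexed by the current slot, cell, and pieces. It falls silent if its energy budget would be exceeded, which has vanishing probability.

Fix user $j$ of group $g$, and let $\bar I(a)$ be the value of $\bar I_{gj}$ in cell $a$. Call $a$ *good* if $\bar I(a)-\epsilon>\lambda_{-g}$. This depends only on $a_g$. Call a line *relevant* if it contains a good cell. Every $g$-line is relevant, by (14) and $\lambda_g>0$. A relevant line of another group consists entirely of good cells.

The decoder looks for values of the relevant pieces that pass the following test. For every good cell $a$, the information density $\log_2\frac{f(y\mid x,h)}{f(y\mid h)}$ of the candidate packets, summed over the slots in that cell, must be at least $nK\mu(a)(\bar I(a)-\epsilon/2)$. The true values pass with probability tending to one, by the law of large numbers.

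Consider a candidate that is wrong exactly on a nonempty set $T$ of relevant lines. Let $\Gamma$ be the nonempty set of good cells on those lines. In these cells, the candidate packets are independent of the received signal. The likelihood ratio then has mean one, so by Markov's inequality the candidate passes with probability at most

$$2^{-nK\sum_{a\in\Gamma}\mu(a)(\bar I(a)-\epsilon/2)}.$$

The lines of other groups in $T$ have total rate at most $\sum_{a\in\Gamma}\mu(a)\lambda_{-g}$. By (14) and independence across groups, the $g$-lines in $T$ have total rate at most $\sum_{a\in\Gamma}\mu(a)(\bar I(a)-\epsilon-\lambda_{-g})$. Hence there are at most $2^{nK\sum_{a\in\Gamma}\mu(a)(\bar I(a)-\epsilon)}$ such candidates.

The union bound for $T$ is therefore $2^{-nK\epsilon\mu(\Gamma)/2}$, which vanishes. There are finitely many users and sets $T$, and the theorem follows. ∎

## Appendix D: Proof of Theorem 3

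### A. Lower Bound

Let $G$ be large and put $\theta=\ln G-\ln\ln G$. Each user reports whether $|\hat h|^2\ge\theta$, which has probability $p=(\ln G)/G$.

The function $\log|z|$ is subharmonic and $w$ is circularly symmetric. Hence $\mathbb E\{\log_2|h|^2\mid\hat h\}\ge\log_2(\rho|\hat h|^2)$. After a positive report we therefore have

$$\bar I_{gj}\ge I_0:=\log_2(\rho P_{av}\theta)>0.$$

A common rate $\lambda>0$ satisfies (6) if $\lambda<p\,(I_0-(G-1)\lambda)$. Thus

$$C_{\rm sum}\ge\frac{Gp\,I_0}{1+(G-1)p}\ge\frac{\ln G}{1+\ln G}\,I_0=\log_2(\rho P_{av}\ln G)-o(1).$$

### B. Upper Bound

Require only one user of each group to decode, and condition on all reports. In each slot, let $*$ denote the retained user with the largest $|\hat h|$.

Given $\hat h$, the magnitude $|h|$ is Rician and stochastically increasing in $|\hat h|$. We can therefore couple the retained channels so that $|h_g|\le|h_*|$ for all $g$. We can also couple the noises so that $y_g$ equals $(h_g/h_*)y_*$ plus fresh Gaussian noise of variance $1-|h_g/h_*|^2$. These couplings preserve the marginal channel, and hence the error probability, of each user.

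A receiver that knows all channels, all reports, and $y_*$ in every slot can now decode all messages. Let $P_t$ be the transmit power in slot $t$ conditional on the reports. Given the reports, the input is independent of the true channels. Fano's inequality and the Gaussian entropy bound give

$$\sum_g\lambda_g\le\frac1n\sum_t\mathbb E\log_2(1+P_t|h_*(t)|^2)+o(1)\qquad(n\to\infty).$$

Put $Z=\max_g|\hat h_g|^2$ and $\gamma=\rho Z+1-\rho$, which is the conditional mean of $|h_*|^2$. Apply Jensen's inequality given the reports, write $1+P_t\gamma=\gamma(P_t+1/\gamma)$, and apply Jensen's inequality to the logarithm of each factor. This yields

$$C_{\rm sum}\le\log_2\mathbb E\gamma+\log_2\big(P_{av}+\mathbb E[1/\gamma]\big).$$

The variable $Z$ is the maximum of $G$ independent unit exponentials, so $\mathbb E\gamma\le1+\rho\ln G$. Also, $\mathbb E[1/\gamma]\le\mathbb E[1/Z]/\rho\to0$ by dominated convergence, since $\mathbb E[1/Z]$ is finite for $G=2$. The two bounds match, and neither depends on the group sizes. ∎

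## Appendix E: Proof of Theorem 4

Independence of the users gives $\sum_j I(h_{gj};\hat{\mathbf h}_g)\le B_g\ln2$ in nats. In each group, retain a user $j$ whose term is at most $B_g\ln2/J(g)$, and put $\pi_g=\Pr\{h_{gj}=1\mid\hat{\mathbf h}_g\}$. Pinsker's inequality gives $2\mathbb E(\pi_g-p_g)^2\le B_g\ln2/J(g)$. Since $\mathbb E\pi_g=p_g$,

$$\mathbb E(\pi_g-p_g)^+=\tfrac12\mathbb E|\pi_g-p_g|\le\beta_g.$$

Realize the state of this user as $1\{V_g(t)\le\pi_g(t)\}$, where the $V_g(t)$ are i.i.d. uniform on $[0,1]$ and independent of the reports and messages. Define a virtual user that is ON when $V_g(t)\le p_g$. Its state is independent of the transmitted packets. On average, it misses at most $n\beta_g$ of the packets that the real user receives.

Number the groups $1,\dots,G$ so that $p_1\le\dots\le p_G$, and put $p_{G+1}=1$. Let $E(x)$ contain each slot independently with probability $x$, independently of everything else. Define

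$$\varphi_m(x)=\frac1{nKx}\,H\big(X_{E(x)}\mid W_1,\dots,W_m,\,E(x),\,\text{reports}\big).$$

By the chain rule,

$$\varphi_m(x)=\frac1{nK}\sum_t H\big(X(t)\mid X_{E(x)\cap[1,t-1]},\,W_1,\dots,W_m,\,E(x),\,\text{reports}\big).$$

Coupling the sets $E(x)$ monotonically shows that $\varphi_m$ is nonincreasing in $x$. It is also at most $1$.

Apply Fano's inequality to the retained user of group $m$, giving it $W_1,\dots,W_{m-1}$, the variables $V_m(t)$, and the output of its virtual user. The packets missed by the virtual user contribute at most $nK\beta_m$ bits. Therefore

$$\frac{\lambda_m-\beta_m}{p_m}\le\varphi_{m-1}(p_m)-\varphi_m(p_m)+o(1)\le\varphi_{m-1}(p_m)-\varphi_m(p_{m+1})+o(1).$$

The unicast messages are decodable from all packets and reports, so $\sum_u\lambda_u\le\varphi_G(1)+o(1)$. Adding these inequalities leaves $\varphi_0(p_1)\le1$ on the right, which proves (7). ∎
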